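\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\sG}{\mathsf G}
\newcommand{\sV}{\mathsf V}
\newcommand{\sE}{\mathsf E}
\newcommand{\sv}{\mathsf v}
\newcommand{\sw}{\mathsf w}
\newcommand{\cM}{\mathcal M}
\newcommand{\Tm}{T_{\min}}
\DeclareMathOperator{\Rg}{Rg}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{mainassumptions}{Main Assumptions}[section]

\title{Sharp control times for vertex delay problems on infinite networks}
\author{Claude}
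\date{Autonomous unpublished manuscript}
\keywords{infinite networks, vertex delays, approximate controllability,
minimal time, ear decomposition}

\begin{document}

\begin{abstract}
We consider unit-speed transport on an infinite, locally finite network with
distributed vertex delays and with controls acting on finitely many edges. We
ask whether approximate controllability can hold in a fixed finite time. If
every vertex mixes its incoming flows, it never does, whatever the delays. For
the general junction matrices of air traffic models it can, and on balanced
graphs the optimal time is a graph invariant. Let $\kappa$ be the least integer
such that ears of length at most $\kappa$ exhaust the graph from a finite set.
If there are finitely many types of junctions and the delays tend to zero at
infinity, the minimal time is at least $\kappa+1$. Conversely, take any balanced
graph of bounded degree with $\kappa<\infty$ and replace each edge by
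sufficiently many parallel lanes. Then two controls give the minimal time
$\kappa+1$, for suitable junction matrices and suitable, arbitrarily small delay
kernels on an interval longer than $\kappa+1$. We also construct an unbalanced
network of bounded degree with small positive delays in which one control at one
vertex suffices in any time larger than the transit time of a single edge.
\end{abstract}

\maketitle

\section{Introduction}

Let $\sG=(\sV,\sE)$ be an infinite directed graph whose edges are copies of
$[0,1]$. We are concerned with the system
\begin{align*}
\mathsf{(vdp)}\begin{cases}
\partial_t z_i(t,x)=\partial_x z_i(t,x),& t>0,\\[1mm]
z_i(t,1)=\displaystyle\sum_{j\in\sE}h_{ij}\Big[z_j(t,0)
+\int_0^1\!\!\int_{[0,r]}z_j(t-\theta,x)\,d\eta_j(\theta)\,dx\Big]
+(Ku(t))_i,& t>0,\\[1mm]
z_i(t,x)=0,& t\le 0,
\end{cases}
\end{align*}
for $i\in\sE$ and $x\in(0,1)$. Material crosses each edge from $1$ to $0$ in one
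unit of time. The entry $h_{ij}$ of the allocation matrix $\HH$ is the fraction
of the outflow of edge $j$ that is sent into edge $i$. The measures $\eta_j$ are
the vertex delays, and $u(t)\in\C^N$ is the control. We call the input matrix
$K$ \emph{localized} if it has finitely many nonzero rows.

This is the vertex delay problem of El Gantouh, Hadd and Rhandi \cite{EHR}, with
unit velocities and no absorption. That paper uses two vertex rules. On infinite
graphs each vertex \emph{mixes} what it receives, so that $h_{ij}$ is the same
for all edges $j$ entering the tail of $i$. In the application to air traffic on
finite graphs \cite[Section 5]{EHR}, each vertex carries an arbitrary stochastic
junction matrix. We use the second rule, which contains the first, on infinite
graphs.

The criteria stated in \cite{EHR}, among them a Kalman-type condition, concern
the states that can be reached in unbounded time. The authors point out that
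their method does not cover a fixed finite time, and they suggest that
conditions for it could be found by duality and perturbation. Our aim is to see
how far such an improvement can go.

Flows on infinite networks were studied in \cite{Dorn}, and vertex delays in
\cite{BDR,BKR}. Vertex control of finite networks and the notion of maximal
controllability come from \cite{EKNS,EKKNS}. The known bounds on the control
time concern finitely many equations and grow with their number. Without vertex
delays, a controllable network is controllable in the sum of its transit times
\cite[Theorem 4.1]{CFMS}, and this is optimal for one input and equal transit
times \cite{CMS}. For $d$ difference equations with distributed delays of length
$\Lambda$, Fueyo \cite{Fueyo} bounds the minimal time by $2d\Lambda$. For the
hyperbolic systems in \cite{HO}, lower order couplings do not change the minimal
time of exact controllability. The delay term in $\mathsf{(vdp)}$ is also of
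lower order, so one might expect that an infinite network always needs infinite
time. We know of no earlier example to the contrary for $\mathsf{(vdp)}$.

Let $\Tm$ be the infimum of the times of approximate controllability. For
localized $K$ we prove the following.
\begin{itemize}
\item[(a)] With mixing vertices, $\Tm=\infty$ for all delays
(Corollary \ref{mixing}).
\item[(b)] Let $\sG$ be balanced, and let $\kappa(\sG)$ be its ear number
(Definition \ref{ears}). Then $\Tm\ge3$. If there are finitely many types of
junctions and $\|\eta_j\|\to0$, then $\Tm\ge\kappa(\sG)+1$
(Corollary \ref{balanced}).
\item[(c)] The last bound is sharp for \emph{every} balanced graph of bounded
degree, once each edge is replaced by sufficiently many parallel edges. If
$r>\kappa(\sG)+1$, suitable junction matrices and suitable, arbitrarily small
delays give $\Tm=\kappa(\sG)+1$ with two controls (Theorem \ref{sharp}).
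\item[(d)] Without balance the trivial bound $\Tm\ge1$ is sharp for $r>1$, even
with bounded degree, small positive delays and one control at one vertex
(Theorem \ref{one}). However, $\Tm<2$ forces the in-degree to exceed the
out-degree at every uncontrolled vertex (Proposition \ref{simple}).
\end{itemize}
For instance, in the sense of (b) and (c), the optimal time of the square
lattice is $3$ if all streets are two-way, $5$ for the Manhattan orientation,
and $\infty$ if all streets point north or east. Localization cannot be dropped
from (a) or (b), see Example \ref{spread}.

The delay term averages over a whole edge, so it can transmit a smoothed signal
instantly. By (a), this alone is not enough. In our construction a singular
control travels to every edge along paths on which its singularities cancel
before the final time. On a balanced graph, cancellation requires a return to a
part of the network that has already been reached, and this is where the ears
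enter.

Section \ref{S2} reduces $\mathsf{(vdp)}$ to a convolution equation.
Section \ref{S3} contains the lower bounds. Section \ref{S4} gives a method for
constructing delays, which is applied in Section \ref{S5}. No result of
\cite{EHR} is used in the proofs.

\subsection{Notation and terminology}

Loops and parallel edges are allowed. We write $\ell^1=\ell^1(\sE)$, with unit
vectors $e_j$, and $P_D$ for the coordinate projection onto $D\subset\sE$. The
state space is $X=L^p([0,1],\ell^1)$, with $1\le p<\infty$ fixed. The norm of a
measure is its total variation.

The sets of edges entering and leaving a vertex $\sv$ are $\mathrm{in}(\sv)$ and
$\mathrm{out}(\sv)$. The graph is \emph{balanced} if they have the same
cardinality for every $\sv$. The \emph{junction matrix} $\HH_\sv$ is the block
of $\HH$ with rows in $\mathrm{out}(\sv)$ and columns in $\mathrm{in}(\sv)$. The
vertex $\sv$ is \emph{mixing} if all columns of $\HH_\sv$ are equal. It is
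\emph{controlled} if $K$ has a nonzero row in $\mathrm{out}(\sv)$. We denote by
$\sG^{(m)}$ the graph in which each edge of $\sG$ is replaced by $m$ parallel
edges, called \emph{lanes}.

Ear decompositions of finite digraphs are classical, see \cite{BG}. We need the
following variant.

\begin{definition}\label{ears}
An \emph{ear} of $A\subset\sV$ is a directed path
$\sw_0\to\sw_1\to\dots\to\sw_s$ of length $s\ge2$ whose ends lie in $A$ and may
coincide, and whose inner vertices are distinct and lie outside $A$. An
\emph{ear decomposition} is a sequence of finite sets
$A_0\subset A_1\subset\cdots$ with union $\sV$, where $A_{n+1}$ is obtained by
adding to $A_n$ the inner vertices of one of its ears. The \emph{ear number}
$\kappa(\sG)$ is the least $s$ such that some ear decomposition uses only ears
of length at most $s$. It is $\infty$ if there is no such $s$.
\end{definition}

Clearly $\kappa(\sG^{(m)})=\kappa(\sG)\ge2$. Note also that a directed walk
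which leaves $A$ and returns to $A$ contains an ear of $A$.

\section{Reformulation and two compactness lemmas}\label{S2}

\begin{mainassumptions}
The following conditions hold throughout.
\begin{itemize}
\item[{\bf(A1)}] $\sG$ is infinite, connected and locally finite, and every
vertex has an outgoing edge.
\item[{\bf(A2)}] $h_{ij}\ge0$, $\sum_ih_{ij}=1$, and $h_{ij}=0$ unless the head
of $j$ is the tail of $i$.
\item[{\bf(A3)}] The $\eta_j$ are real measures on $[0,r]$ with
$\sup_j\|\eta_j\|<\infty$, and $K\in\mathcal L(\C^N,\ell^1)$.
\end{itemize}
The next condition is assumed only where this is stated.
\begin{itemize}
\item[{\bf(U)}] Up to the order of rows and columns there are finitely many
distinct junction matrices, and $\|\eta_j\|\to0$ as $j\to\infty$.
\end{itemize}
\end{mainassumptions}

Solutions are understood along characteristics. Thus $z(t,x)=y(t+x-1)$, where
$y(t)=z(t,1)$ vanishes for $t<0$, and $\mathsf{(vdp)}$ becomes
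\begin{equation}\label{eq}
y=\HH(\sigma+L)y+Ku .
\end{equation}
Here $(\sigma y)(t)=y(t-1)$ and $(Ly)_j=k_j*y_j$, with
$k_j=\mathbf 1_{[0,1]}*\eta_j$.

\begin{lemma}\label{wp}
Let $T>0$, let $B$ be a contraction on $\ell^1$, let $U$ be a Banach space and
let $C\in\mathcal L(U,\ell^1)$. For each $w\in L^p([0,T],U)$ the equation
$y=B(\sigma+L)y+Cw$ has a unique solution $y\in L^p([0,T],\ell^1)$, which
depends boundedly on $w$. If $C$ has finite rank or $\|\eta_j\|\to0$, then the
maps
\[
w\mapsto Ly,\qquad w\mapsto y-\sum_{i\ge0}\sigma^iB^iCw
\]
are compact.
\end{lemma}

\begin{proof}
We have $|k_j|\le\|\eta_j\|$. In the equivalent norm with weight
$e^{-\lambda t}$, the operator $B(\sigma+L)$ therefore has norm at most
$e^{-\lambda}+\lambda^{-1}\sup_j\|\eta_j\|$. This is less than $1$ for large
$\lambda$, which proves the first claim.

The sum $R=\sum_i\sigma^iB^i$ is finite on $[0,T]$. If $D\subset\sE$ is finite,
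$LP_D$ is compact, since it consists of finitely many scalar convolutions with
bounded kernels. Under either hypothesis $LP_DRC\to LRC$ in norm as $D$
increases to $\sE$. So $LRC$ is compact. It remains to observe that
\[
y-RCw=\big(I-B(\sigma+L)\big)^{-1}BLRCw,\qquad Ly=L(y-RCw)+LRCw.\qedhere
\]
\end{proof}

\begin{definition}
Let $\Phi_Tu=y(T-1+\cdot)\in X$ be the state at time $T$, and put
$\mathscr R^T=\{\Phi_Tu:u\in L^p([0,T],\C^N)\}$. The system is
\emph{approximately controllable in time $T$} if $\mathscr R^T$ is dense in $X$.
The infimum of these times is $\Tm$, with $\inf\emptyset=\infty$.
\end{definition}

This is the fixed-time form of the $X$-approximate controllability of
\cite{EHR}. The spaces $\mathscr R^T$ increase with $T$. For $T<1$ the state
vanishes on $(0,1-T)$, so $\Tm\ge1$. By \eqref{eq},
\begin{equation}\label{Xmax}
\mathscr R^T\subset X_{\max}:=L^p\big([0,1],\overline{\Rg\HH}+\Rg K\big).
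\end{equation}
In particular,
\begin{equation}\label{onto}
\Tm<\infty\ \Longrightarrow\
\HH_\sv\text{ is surjective at every uncontrolled vertex }\sv .
\end{equation}
Rank obstructions of this kind are known for finite networks
\cite{EKNS,CFMS,NV}.

Our lower bounds use the Peetre--Tartar lemma \cite[Lemma 11.1]{Tartar}: if $P$
and $C$ are bounded operators from one Banach space into others, $C$ is compact
and $\|g\|\le c\|Pg\|+\|Cg\|$ for all $g$, then $P$ has closed range. This is a
standard tool for compact perturbations of control systems, see \cite{DO}.

\begin{lemma}\label{peetre}
Let $T\ge1$, and let $u\mapsto w$ be a linear map from $L^p([0,T],\C^N)$ to a
Banach space $Z$. Let $\psi\ne0$ be a bounded functional on $\ell^1$, and let
$I\subset(0,1)$ be a nonempty open interval. Assume that there are compact
operators $C_1,C_2$ defined on $Z$ such that, for all $u$,
\[
\|w\|\le c\|\Phi_Tu\|+\|C_1w\|,\qquad \psi(\Phi_Tu)|_I=C_2w\ \text{ in }L^p(I).
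\]
Then $\mathscr R^T$ is not dense in $X$.
\end{lemma}

\begin{proof}
Let $G$ be the closure in $Z\times X$ of the set of pairs $(w,\Phi_Tu)$. Both
relations extend to $G$. By the Peetre--Tartar lemma the projection $G\to X$ has
closed range. If $\mathscr R^T$ were dense, this projection would be onto. Then
$(w,f)\mapsto\psi(f)|_I=C_2w$ would be a compact surjection of $G$ onto
$L^p(I)$, contrary to the open mapping theorem.
\end{proof}

When applying the lemma we write $f\equiv g$ if $f-g$ is the image of $w$ under
a fixed compact operator.

\section{Lower bounds for the control time}\label{S3}

The results of this section hold for every $r>0$. We begin with two direct
consequences of Lemma \ref{peetre}.

\begin{proposition}\label{simple}
\begin{itemize}
\item[{\rm(i)}] If the columns of $K,\HH K,\dots,\HH^{n-1}K$ are linearly
independent, then $\Tm\ge n$.
\item[{\rm(ii)}] If $\Tm<2$, then $\#\mathrm{in}(\sv)>\#\mathrm{out}(\sv)$ at
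every uncontrolled vertex $\sv$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $T=n$ and $w=u$. By Lemma \ref{wp},
$\Phi_Tu\equiv\sum_{i<n}\HH^iKu(n-1-i+\cdot)$. By independence, the norm of the
right-hand side is at least a positive multiple of $\|u\|$. Apply
Lemma \ref{peetre} with $I=(0,1)$ and a functional $\psi\ne0$ that annihilates
the given columns.

(ii) Suppose that the inequality fails at $\sv$. Then $\HH_\sv$ is invertible by
\eqref{onto}. Take $1<T<2$ and $w=y|_{\mathrm{in}(\sv)}$. By \eqref{eq},
$y|_{\mathrm{out}(\sv)}\equiv\HH_\sv\sigma w$. So the final state bounds $w$ on
$(0,T-1)$ up to a compact term, while on $(T-1,T)$ the function $w$ is part of
the final state. For $j\in\mathrm{out}(\sv)$ we have $y_j\equiv0$ on $(T-1,1)$.
Lemma \ref{peetre} now excludes every $T\in(1,2)$, a contradiction.
\end{proof}

\begin{remark}
For unit velocities and $N=1$, the Kalman condition of
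\cite[Corollary 4.1]{EHR} for the network without delays says that the vectors
$\HH^iK$ span a dense subspace of $\ell^1$. They are then independent. By (i),
this condition implies $\Tm=\infty$ for every choice of delays.
\end{remark}

The following is the main result of this section.

\begin{theorem}\label{earbound}
Let $S\subset\sV$ be finite, and assume that every vertex outside $S$ is
uncontrolled and has an invertible junction matrix. Let $A\subsetneq\sV$ contain
$S$ and the tails of all edges entering $S$. Assume that $A$ has no ear of
length less than $s$, where $s\ge2$ is an integer. If $A$ is finite, or if
{\bf(U)} holds, then $\Tm\ge s+1$.
\end{theorem}

\begin{proof}
It suffices to exclude every $T\in(s,s+1)$.

\emph{Step 1: the exterior system.} Let $\sE_1$ be the set of edges from $A$ to
$\sV\setminus A$, and let $\sE_2\neq\emptyset$ be the set of edges with tail
outside $A$. Denote the corresponding projections by $P_1,P_2$, and put
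\[
w=P_1y,\qquad \tilde y=(P_1+P_2)y,\qquad B=P_2\HH .
\]
We have $P_2K=0$. Moreover $B$ only involves edges with head outside $A$, and
these lie in $\sE_1\cup\sE_2$. Hence
\[
\tilde y=B(\sigma+L)\tilde y+w .
\]
If $\sE_1$ is empty, then $\tilde y=0$ and there is nothing to prove. Otherwise
we apply Lemma \ref{wp} with $U=\ell^1(\sE_1)$, which is finite dimensional when
$A$ is finite. With $\zeta=\sum_i\sigma^iB^iw$ we obtain
\begin{equation}\label{ext}
\tilde y\equiv\zeta,\qquad L\tilde y\equiv0,\qquad
P_1\zeta=w,\qquad P_2\zeta=\sigma B\zeta .
\end{equation}

\emph{Step 2: inverting the junctions.} Consider the walks of length at most
$i+1$ that begin with an edge of $\sE_1$ and continue in $\sE_2$, and let $D_i$
be the set of their last edges. For $t<i+1$ the vector $\zeta(t)$ is supported
in $D_i$. Put $D=D_{s-1}$.

By the assumption on $A$, no edge of $\sE_1\cup\sE_2$ has its head in $S$. So
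the heads of the edges of $D$ are uncontrolled and have invertible junction
matrices. Under either hypothesis only finitely many distinct matrices occur
there. Applying their inverses and then $P_D$, we obtain
$\Lambda\in\mathcal L(\ell^1)$ with
\[
\Lambda\HH=P_D,\qquad \Lambda K=0 .
\]
Since $T-1<s$, equations \eqref{eq} and \eqref{ext} give
\begin{equation}\label{back}
\Lambda y=P_D(\sigma+L)\tilde y\equiv\sigma\zeta\qquad\text{on }(0,T).
\end{equation}
As $A$ has no ear of length less than $s$, the edges of $D_{s-2}$ have their
heads outside $A$. Thus $B\xi=\HH\xi$ for $\xi$ supported in $D_{s-2}$. The
operator $Q=\Lambda P_2$ therefore satisfies
\begin{equation}\label{Q}
QB\xi=\xi\quad\text{for }\xi\in\ell^1(D_{s-2}),\qquad QP_1=0 .
\end{equation}

\emph{Step 3: the estimate.} On $(T-1,T)$ the function $w$ is part of the final
state. By \eqref{back}, the final state bounds $\zeta$ on $(T-2,T-1)$ up to a
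compact term. For $0<t<T-2$ we have $t<s-1$, so \eqref{ext} and \eqref{Q} give
$\zeta(t)=Q\zeta(t+1)$. Finitely many applications of this identity extend the
bound to $(0,T-1)$. Since $w=P_1\zeta$, we obtain
$\|w\|\le c\|\Phi_Tu\|+\|C_1w\|$ with $C_1$ compact.

\emph{Step 4: the functional.} Fix $j\in\sE_1$, and let $\psi(\xi)$ be the
$j$-th coordinate of $Q^{s-1}\Lambda\xi$. By \eqref{Q},
\[
Q^{s-1}\Lambda\HH B^{s-1}e_j=Q^{s-1}B^{s-1}e_j=e_j ,
\]
so $\psi\ne0$. For $t<s$ the vector $\zeta(t-1)$ lies in
$\sum_{i\le s-2}B^i\ell^1(\sE_1)$, and $Q^{s-1}$ annihilates this space by
\eqref{Q}. Hence \eqref{back} gives $\psi(y)\equiv0$ on $(T-1,s)$.
Lemma \ref{peetre} applies with $I=(0,s+1-T)$.
\end{proof}

\begin{corollary}\label{mixing}
If all vertices are mixing and $K$ is localized, then $\Tm=\infty$.
\end{corollary}

\begin{proof}
Suppose that $\Tm<\infty$. The junction matrices have rank at most one, so by
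\eqref{onto} every uncontrolled vertex has exactly one outgoing edge. Moreover,
every vertex can be reached from a controlled one. Indeed, on the edges with
unreachable tail $y$ solves a homogeneous equation, and hence vanishes by
Lemma \ref{wp}.

Start with an edge leaving a controlled vertex and follow the unique outgoing
edges, stopping if a controlled vertex is met. There are finitely many such
walks, and they cover $\sV$. Each either visits finitely many vertices or is an
infinite path without repetitions. Two infinite ones are eventually disjoint or
eventually coincide. So, apart from a finite set containing the controlled
vertices, $\sV$ consists of finitely many disjoint outgoing rays.

Only finitely many edges leave this finite set. After adding initial segments of
the rays to it, we obtain a finite set $S$ such that every vertex outside $S$
has one incoming and one outgoing edge, and no edge enters $S$ from outside.
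Theorem \ref{earbound} applies with $A=S$ and every $s$, a contradiction.
\end{proof}

\begin{corollary}\label{balanced}
Let $\sG$ be balanced and $K$ localized. Then $\Tm\ge3$. If {\bf(U)} holds, then
$\Tm\ge\kappa(\sG)+1$.
\end{corollary}

\begin{proof}
We may assume that $\Tm<\infty$. Let $S$ be the set of controlled vertices.
Outside $S$ the junction matrices are square and surjective, hence invertible.
Let $A_0$ consist of $S$ and the tails of the edges entering $S$.
Theorem \ref{earbound} with $A=A_0$ and $s=2$ gives the first claim.

Now let $s$ be an integer with $2\le s\le\kappa(\sG)$. List the paths of length
less than $s$ so that each occurs infinitely often. Starting from $A_0$, run
through the list and add the inner vertices of a path whenever it is an ear of
the current set. The union $A$ of the resulting sets has no ear of length less
than $s$. Also $A\ne\sV$, since $s-1<\kappa(\sG)$. Hence $\Tm\ge s+1$.
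\end{proof}

\begin{example}\label{lattices}
The following graphs are balanced.
\begin{enumerate}
\item Replace each link of an infinite, connected, locally finite undirected
graph by two opposite edges. Then $\kappa=2$.
\item Orient all edges of $\Z^2$ north or east. The half-planes $x+y\le b$ have
no ears, so an ear decomposition cannot leave one that contains $A_0$. Thus
$\kappa=\infty$.
\item In the Manhattan lattice, even rows point east, odd rows west, even
columns north and odd columns south. Every edge lies on a directed $4$-cycle, so
$\kappa\le4$. If $b$ is odd, an edge leaving the half-plane $x+y\le b$ ends at a
point with both coordinates even, and the next step increases $x+y$ again. So
this half-plane has no ear of length less than $4$, and $\kappa=4$.
\end{enumerate}
\end{example}

\section{A criterion for approximate controllability in finite time}\label{S4}

In the rest of the paper $K$ is real. Let $\cM$ be the commutative Banach
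algebra of real measures on $[0,r]$, the product being convolution restricted to
$[0,r]$. Its unit $1$ is the point mass at $0$, and we identify $\sigma$ with
the point mass at $1$. Let $J$ be Lebesgue measure. For $n\ge1$ the measure
$J^n$ has density $t^{n-1}/(n-1)!$ and norm $r^n/n!$.

Since $\sigma$ is nilpotent, $1-\sigma$ is invertible. For $\gamma_j\in\cM$ put
\begin{equation}\label{eta}
\eta_j=(1-\sigma)^{-1}J\gamma_j .
\end{equation}
This delay has a density bounded by $(r+1)\|\gamma_j\|$. As
$\mathbf 1_{[0,1]}=(1-\sigma)J$, its kernel on $[0,r]$ is $k_j=J^2\gamma_j$.

\begin{definition}\label{pulse}
Let $\tau\ge1$ be an integer and $r>\tau$. A \emph{pulse of length $\tau$}
consists of a bounded family $\gamma=(\gamma_j)$ in $\cM$, acting diagonally,
and of $y^0\in\ell^1(\sE,\cM)$ and $u^0\in\cM^N$ such that
\begin{equation}\label{pulseeq}
y^0=\HH(\sigma+J^2\gamma)y^0+Ku^0
\end{equation}
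and the following conditions hold.
\begin{itemize}
\item[{\bf(P1)}] $y^0=\sum_{i=0}^{\tau-1}\sum_{n\ge0}\sigma^iJ^nc_{i,n}$, where
$c_{i,n}\in\ell^1$ and $\|c_{i,n}\|\to0$ as $n\to\infty$.
\item[{\bf(P2)}] For every edge $j$ we have $y_j^0=\sigma^{t_j}J^{a_j}\mu_j$,
with integers $0\le t_j\le\tau-1$ and $a_j\ge0$ and an invertible
$\mu_j\in\cM$.
\end{itemize}
\end{definition}

Thus a pulse is singular on every edge, but smooth after time $\tau-1$. We shall
add to it a lacunary power series whose derivatives span a dense set, and then
solve for the delays by dividing by the trajectory. The use of such a series
follows the constructions of universal entire functions \cite{MacLane} and of
lacunary cyclic vectors for the backward shift \cite{DSS}.

\begin{theorem}\label{construct}
Let $(\gamma,y^0,u^0)$ be a pulse of length $\tau$, and let
$0<\varepsilon_j\le1$ for $j\in\sE$. There are $\nu_j\in\cM$ with
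$\|\nu_j\|\le\varepsilon_j$ such that, for the delays
$\eta_j=(1-\sigma)^{-1}J(\gamma_j+\nu_j)$,
\[
\overline{\mathscr R^T}=X_{\max}\qquad\text{for every }T>\tau .
\]
In particular $\Tm\le\tau$ if $\HH$ has dense range.
\end{theorem}

\begin{proof}
\emph{Step 1: the delays.} Since $\mu_j$ is invertible, there is $\delta_j>0$
such that
\begin{equation}\label{nu}
\nu_j:=\big(b_j-(\sigma+J^2\gamma_j)d_j\big)(\mu_j+J^2d_j)^{-1}
\end{equation}
is defined and has norm at most $\varepsilon_j$ whenever $b_j,d_j\in\cM$ have
norm at most $\delta_j$.

Let $j_1,j_2,\dots$ be a sequence in which every edge occurs infinitely often.
For each $l$, only finitely many $j$ satisfy $j=j_l$ or $h_{jj_l}\ne0$. Starting
from $n_0=0$, we can therefore choose integers $n_l\ge n_{l-1}+l$ such that, for
all these $j$,
\[
n_l\ge a_j+2,\qquad \|J^{n_l-a_j-2}\|\le2^{-l}\delta_j .
\]
Define elements of $\ell^1(\sE,\cM)$ by
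\[
g=\sigma^{\tau-1}\sum_{l\ge1}J^{n_l}e_{j_l},\qquad y=y^0+\HH g .
\]
Since $t_j\le\tau-1$ and $0\le h_{ij}\le1$, we can write
\[
g_j=\sigma^{t_j}J^{a_j+2}b_j,\qquad
(\HH g)_j=\sigma^{t_j}J^{a_j+2}d_j,\qquad \|b_j\|,\|d_j\|\le\delta_j .
\]
Define $\nu_j$ by \eqref{nu}. By {\bf(P2)},
$y_j=\sigma^{t_j}J^{a_j}(\mu_j+J^2d_j)$, and so
\[
J^2\nu_jy_j=g_j-(\sigma+J^2\gamma_j)(\HH g)_j .
\]
This says that $(\sigma+J^2(\gamma+\nu))y=(\sigma+J^2\gamma)y^0+g$. Applying
$\HH$ and using \eqref{pulseeq}, we find
\begin{equation}\label{newtraj}
y=\HH\big(\sigma+J^2(\gamma+\nu)\big)y+Ku^0 .
\end{equation}

\emph{Step 2: the controls.} It suffices to treat $\tau<T\le r$. On
$(\tau-1,r)$ the measure $y$ has the smooth $\ell^1$-valued density
\[
Y(t)=\sum_{i=0}^{\tau-1}\sum_{n\ge1}\frac{(t-i)^{n-1}}{(n-1)!}\,c_{i,n}
+\sum_{l\ge1}\frac{(t-\tau+1)^{n_l-1}}{(n_l-1)!}\,\HH e_{j_l}.
\]
Fix $\phi\in C_c^\infty(0,T-\tau)$ with $\int\phi=1$. Convolving \eqref{newtraj}
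with $\phi^{(n)}$ shows that the control $\phi^{(n)}*u^0$ produces the solution
$\phi^{(n)}*y$ of \eqref{eq}. For $t\in(T-1,T)$ the set
$t-\operatorname{supp}\phi$ lies in $(\tau-1,r)$. Hence
\begin{equation}\label{reach}
(\phi*Y^{(n)})(T-1+\cdot)\in\mathscr R^T\qquad\text{for all }n\ge0 .
\end{equation}

\emph{Step 3: density.} Fix an edge $j$ and an integer $d\ge0$. Let
$l\to\infty$ through the indices with $j_l=j$, and take $n=n_l-1-d$. The $n$-th
derivative of the first sum in $Y$ is bounded by
$\tau e^r\sup_{i,\,n'>n}\|c_{i,n'}\|$, which tends to $0$ by {\bf(P1)}. In the
second sum, the terms of index less than $l$ have zero $n$-th derivative once
$l>d$. Those of index greater than $l$ contribute at most $\sum_{i>l}r^i/i!$.
Therefore
\[
Y^{(n)}(t)\longrightarrow\frac{(t-\tau+1)^d}{d!}\,\HH e_j
\qquad\text{uniformly on }(\tau-1,r).
\]
Convolution with $\phi$ preserves leading terms, so it maps the space of
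polynomials onto itself. By \eqref{reach}, $\overline{\mathscr R^T}$ contains
every polynomial multiple of every $\HH e_j$. It thus contains
$L^p([0,1],\overline{\Rg\HH})$. By \eqref{eq}, $\Phi_Tu-Ku(T-1+\cdot)$ belongs
to this space for every $u$. So $\overline{\mathscr R^T}$ also contains
$L^p([0,1],\Rg K)$. Together with \eqref{Xmax} this proves the theorem.
\end{proof}

\section{Air traffic networks with optimal control time}\label{S5}

We say that \emph{arbitrarily small delays} give a property if, for every family
$(\varepsilon_j)$ of positive numbers, the property holds for some delays
$\eta_j$ with densities bounded in absolute value by $\varepsilon_j$. In
particular, these delays can be taken summable over the edges, as in
\cite[(A4)]{EHR}.

\begin{theorem}\label{sharp}
Let $\sG$ be balanced, with out-degrees at most $\Delta$ and
$\kappa=\kappa(\sG)<\infty$. Let $r>\kappa+1$ and
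$m=(\kappa+1)(\Delta(\kappa+1)+2)$. On $\sG^{(m)}$ there are an allocation
matrix, with finitely many distinct and entrywise positive junction matrices,
and a localized input matrix with $N=2$, such that arbitrarily small delays give
\[
\Tm=\kappa+1 .
\]
\end{theorem}

\begin{proof}
Put $M=\kappa+1$. We construct a pulse of length $M$ with arbitrarily small
$\gamma_j$.

\emph{Step 1: routes.} Fix an ear decomposition $A_0\subset A_1\subset\cdots$ of
$\sG$ with ears of length at most $\kappa$. We build a list of paths in $\sG$,
called routes. It begins with the \emph{seeds}: each edge with an end in $A_0$
is listed once, as a route of length one. We then do the following for
$n=0,1,\dots$ in turn.
\begin{itemize}
\item If $\sw_0\to\dots\to\sw_s$ is the ear added to $A_n$, we list its terminal
segments $\sw_i\to\dots\to\sw_s$ in the order $i=0,\dots,s-1$.
\item We list each edge with both ends in $A_{n+1}$ as a route of length one,
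repeating it until it has been used exactly $M$ times in all.
\end{itemize}
Once both ends of an edge lie in some $A_n$, it belongs to no later ear. So
before the second operation applies to it, an edge has been used at most
$1+\kappa=M$ times. In the complete list every edge is thus used exactly $M$
times, and every route has length at most $\kappa$.

Call an edge \emph{leading} from the moment it has been the first edge of a
listed route. After the seeds, each vertex of $A_0$ has a leading incoming edge
and a leading outgoing edge. The terminal segments of an ear give this property
to its inner vertices. Moreover, for $i\ge1$ the segment starting at $\sw_i$ is
listed after the one whose first edge enters $\sw_i$. By induction:
\begin{itemize}
\item[$(*)$] every route other than a seed starts at the head of the first edge
of an earlier route, and ends at the tail of the first edge of an earlier route.
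\end{itemize}
We give all seeds the index $0$, and number the other routes $1,2,\dots$ in the
order of the list.

\emph{Step 2: junction matrices.} Divide the $m$ lanes of each edge into $M$
\emph{bundles} of $\Delta M+2$ lanes, one bundle for each use of the edge. Fix a
basis $v_0,\dots,v_{\Delta M}$ of the space of vectors in $\R^{\Delta M+2}$ with
coordinate sum zero, such that $v_0$ has no zero entry. Let
$v_i^\beta\in\ell^1$ be the copy of $v_i$ on the bundle $\beta$.

Let route $n\ge1$ have the bundles $\beta_1,\dots,\beta_s$. By $(*)$ there are
first bundles $\beta^-,\beta^+$ of earlier routes such that $\beta^-$ enters its
initial vertex and $\beta^+$ leaves its final vertex. Choose
\[
f_n=v_i^{\beta^-},\qquad g_n=v_{i'}^{\beta^+},\qquad 1\le i,i'\le\Delta M .
\]
At most $\Delta M$ routes start at a given vertex, and at most $\Delta M$ end
there. We can therefore make the $f_n$ pairwise distinct, and likewise the
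$g_n$. Consider the assignments
\begin{equation}\label{arrows}
f_n\mapsto v_0^{\beta_1}\mapsto\dots\mapsto v_0^{\beta_s}\mapsto g_n
\qquad(n\ge1).
\end{equation}
Each arrow takes place at one vertex. At a vertex $\sv$, the arrows match a
linearly independent set of zero-sum vectors on the incoming lanes bijectively
with such a set on the outgoing lanes. Since $\sG$ is balanced, there is the
same number $d$ of lanes on both sides. So the matching extends to an
isomorphism $U_\sv$ between the two zero-sum hyperplanes. Only finitely many
matchings are possible up to relabelling, so finitely many distinct $U_\sv$
suffice.

Let $E_d$ be the $d\times d$ matrix with all entries $1/d$, and set
\[
\HH_\sv=E_d+\rho\,U_\sv(I-E_d).
\]
These matrices are invertible and have column sums $1$. We fix $\rho\in(0,1)$ so
small that all their entries are positive. Then $\HH$ has dense range, and
$\HH\xi=\rho\xi'$ for each arrow $\xi\mapsto\xi'$ in \eqref{arrows}.

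\emph{Step 3: the trajectory.} Let $v$ be the sum of the vectors $v_0^\beta$
over the bundles of the seeds. Put $K=(v,\HH v)$ and $u^0=(1,-\sigma)$. Then $K$
is localized and $(I-\sigma\HH)v=Ku^0$. For route $n\ge1$ put
\[
x_n=\sum_{i=1}^{s}(\rho\sigma)^{i-1}v_0^{\beta_i}+(\rho\sigma)^sg_n,\qquad
F_n=\rho^{-1}f_n-\sigma(\rho\sigma)^sg_n .
\]
By \eqref{arrows} the sum telescopes:
\[
(I-\sigma\HH)x_n=v_0^{\beta_1}-\sigma(\rho\sigma)^s\HH g_n=\HH F_n .
\]
Let $\alpha_0=1$, and let $0<\alpha_n\le2^{-n}$ be numbers to be chosen below.
Then
\[
y^0=v+\sum_{n\ge1}\alpha_nJ^{2n}x_n,\qquad
F=\sum_{n\ge1}\alpha_nJ^{2n}F_n
\]
satisfy $y^0=\HH(\sigma y^0+F)+Ku^0$. The $x_n$ are polynomials in $\sigma$ of
degree at most $\kappa$ with uniformly bounded coefficients. So {\bf(P1)} holds
with $\tau=M$.

\emph{Step 4: the kernels.} It remains to check {\bf(P2)} and to write
$(F)_j=J^2\gamma_jy_j^0$ for each lane $j$. Let $j$ belong to the $i$-th bundle
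of a route of index $n$, and let $c_j\ne0$ be the corresponding entry of $v_0$.

If $i\ge2$, no $f_{n'}$ or $g_{n'}$ is supported on this bundle. Hence $(F)_j=0$
and $y_j^0=\alpha_nc_j(\rho\sigma)^{i-1}J^{2n}$. Condition {\bf(P2)} holds, and
we take $\gamma_j=0$.

If $i=1$, the other contributions to lane $j$ come from routes $n'>n$. Thus
\[
y_j^0=\alpha_nJ^{2n}(c_j+J^2\xi_j),\qquad (F)_j=\alpha_nJ^{2n+2}\omega_j,
\]
where
\[
(\xi_j,\omega_j)=\sum_{n'>n}\frac{\alpha_{n'}}{\alpha_n}\,
J^{2(n'-n-1)}\big((x_{n'})_j,(F_{n'})_j\big).
\]
Each $n'$ contributes to finitely many lanes. Given any numbers $\delta_j>0$, we
can therefore choose $\alpha_1,\alpha_2,\dots$ successively so that the terms of
index $n'$ have norm at most $2^{-n'}\delta_j$. Then
$\|\xi_j\|,\|\omega_j\|\le\delta_j$. For small $\delta_j$ the element
$c_j+J^2\xi_j$ is invertible, which gives {\bf(P2)}. We put
$\gamma_j=\omega_j(c_j+J^2\xi_j)^{-1}$, whose norm is as small as we wish.

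By Theorem \ref{construct} and \eqref{eta}, arbitrarily small delays give
$\Tm\le\kappa+1$. We may take them with $\|\eta_j\|\to0$. Then {\bf(U)} holds,
and Corollary \ref{balanced} gives the reverse inequality.
\end{proof}

On an unbalanced graph a junction matrix can have a kernel and still be
surjective. Singularities can then cancel without returning.

\begin{theorem}\label{one}
Let $r>1$. There is a network with out-degrees $5$, in-degrees at most $13$,
$N=1$ and exactly one controlled vertex, for which arbitrarily small delays with
positive densities give $\Tm=1$.
\end{theorem}

\begin{proof}
The vertices are $1,2,\dots$, and the edges leaving $n$ are numbered
$5n-4,\dots,5n$. We denote these edges, and their unit vectors, by
$a_n,b_n,c_n,d_n,d_n'$. The first three end at $n+1$. The last two end at
$\lceil n/5\rceil$, which is the tail of edge number $n$. Define
\begin{gather*}
\HH a_n=\tfrac13(a_{n+1}+b_{n+1}+d_{n+1}),\qquad
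\HH b_n=\tfrac13(2c_{n+1}+d_{n+1}'),\\
\HH c_n=\tfrac12(\HH a_n+\HH b_n),\qquad \HH d_n=\HH d_n'=e_n .
\end{gather*}
Then {\bf(A1)} and {\bf(A2)} hold, and $\HH$ has dense range. The vectors
$v_n=a_n+b_n-2c_n+d_n-d_n'$ satisfy
\[
\HH v_n=0,\qquad \HH(a_n-b_n)=\tfrac13v_{n+1}.
\]
Take $K=v_1$ and arbitrary numbers $0<\delta_n\le1$. On the five edges leaving
$n$, let $\gamma$ take the scalar values $\delta_n(3,1,2,2,2)$. Then
$\gamma v_n=\delta_n(2v_n+a_n-b_n)$, so that
$\HH\gamma v_n=\delta_nv_{n+1}/3$. Consequently
\begin{equation}\label{explicit}
u^0=1,\qquad
y^0=\sum_{n\ge1}\frac{\delta_1\cdots\delta_{n-1}}{3^{n-1}}\,J^{2n-2}v_n
\end{equation}
is a pulse of length $1$, and Theorem \ref{construct} gives $\Tm=1$. On an edge
$j$ leaving $n$, the density of $(1-\sigma)^{-1}J\gamma_j$ lies between
$\delta_n$ and $3(r+1)\delta_n$. The density of $\eta_j$ is therefore positive
if we require $(r+1)\|\nu_j\|<\delta_n$.
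\end{proof}

The last two examples have mixing vertices, as the infinite networks of
\cite{EHR} do. They mark the limits of Corollary \ref{mixing}. In both, $r>1$.

\begin{example}\label{spread}
On any network, let $v\in\ell^1$ be real with no zero entry, and let
$K=(v,\HH v)$. Then $\gamma=0$, $y^0=v$, $u^0=(1,-\sigma)$ is a pulse of length
$1$. So arbitrarily small delays give $\overline{\mathscr R^T}=X_{\max}$ for all
$T>1$. On the one-way line $\Z$, which is mixing and balanced with
$\kappa=\infty$, this means $\Tm=1$.

One control can be enough. Let edge $0$ be a loop at vertex $0$, and let edge
$n\ge1$ run from $n$ to $n-1$. Then $\HH$ is onto, and
$v=(-1,\frac12,\frac14,\dots)$ satisfies $\HH v=v/2$. With $K=v$ and
$u^0=1-\sigma/2$, arbitrarily small delays again give $\Tm=1$.
\end{example}

\begin{example}
Corollary \ref{mixing} does not extend to density in $X_{\max}$, the analogue of
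maximal controllability \cite{EKNS,EKKNS}. Take the vertices $(n,\pm)$, $n\ge1$.
From $(n,\pm)$ draw a straight edge to $(n+1,\pm)$ and a crossing edge to
$(n+1,\mp)$, and let all junction entries equal $1/2$. Let $v_n$ be $\pm1$ on
the two edges leaving $(n,\pm)$ and zero elsewhere, and take $K=v_1$. On these
edges let $\gamma$ be $2\delta_n$ if the edge is straight and $\delta_n$ if it
is crossing. Then $\HH v_n=0$ and $\HH\gamma v_n=\delta_nv_{n+1}/2$. So
\eqref{explicit}, with $3$ replaced by $2$, is a pulse of length $1$. With this
single localized control, arbitrarily small delays give
$\overline{\mathscr R^T}=X_{\max}$ for all $T>1$.
\end{example}

\section{Conclusion}

For unit velocities and localized controls on a locally finite graph, the
approximate controllability of the infinite mixing networks in \cite{EHR} cannot
be improved to a fixed finite time by any choice of delays. With general
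junction matrices a finite time is possible. On a balanced graph of bounded
degree, the best minimal time over all numbers of lanes, memory lengths,
localized inputs, and junctions and delays satisfying {\bf(U)} is exactly
$\kappa(\sG)+1$. Without balance it can be as small as the transit time of one
edge.

The positive results assert the existence of specially constructed delays, with
$r$ larger than the minimal time. They make no claim about typical delays or
about the cost of the controls. We leave open the optimal time for short memory
and for a prescribed number of lanes.

\begin{thebibliography}{99}

\bibitem{BG} J. Bang-Jensen and G. Gutin, \emph{Digraphs: Theory, Algorithms and
Applications}, 2nd ed., Springer, 2009.

\bibitem{BKR} A. B\'atkai, M. Kramar Fijav\v z and A. Rhandi, Abstract boundary
delay systems and application to network flow, arXiv:2503.08809.

\bibitem{BDR} F. Bayazit, B. Dorn and A. Rhandi, Flows in networks with delay in
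the vertices, \emph{Math. Nachr.} 285 (2012).

\bibitem{CFMS} Y. Chitour, S. Fueyo, G. Mazanti and M. Sigalotti, Approximate
and exact controllability criteria for linear one-dimensional hyperbolic
systems, arXiv:2310.04088.

\bibitem{CMS} Y. Chitour, G. Mazanti and M. Sigalotti, Approximate and exact
controllability of linear difference equations, arXiv:1708.06175.

\bibitem{Dorn} B. Dorn, Semigroups for flows in infinite networks,
\emph{Semigroup Forum} 76 (2008).

\bibitem{DSS} R. G. Douglas, H. S. Shapiro and A. L. Shields, Cyclic vectors and
invariant subspaces for the backward shift operator, \emph{Ann. Inst. Fourier}
20 (1970).

\bibitem{DO} M. Duprez and G. Olive, Perturbations of controlled systems,
arXiv:1701.06519.

\bibitem{EHR} Y. El Gantouh, S. Hadd and A. Rhandi, Controllability of vertex
delay type problems by the regular linear systems approach, arXiv preprint,
October 2021.

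\bibitem{EKKNS} K.-J. Engel, M. Kramar Fijav\v z, B. Kl\"oss, R. Nagel and
E. Sikolya, Maximal controllability for boundary control problems, \emph{Appl.
Math. Optim.} 62 (2010).

\bibitem{EKNS} K.-J. Engel, M. Kramar Fijav\v z, R. Nagel and E. Sikolya, Vertex
control of flows in networks, \emph{Netw. Heterog. Media} 3 (2008).

\bibitem{Fueyo} S. Fueyo, $L^q$ approximate controllability frequency criterion
for linear difference delay equations with distributed delays,
arXiv:2409.13777.

\bibitem{HO} L. Hu and G. Olive, Minimal time for the exact controllability of
one-dimensional first-order linear hyperbolic systems by one-sided boundary
controls, arXiv:1901.06005.

\bibitem{MacLane} G. R. MacLane, Sequences of derivatives and normal families,
\emph{J. Analyse Math.} 2 (1952).

\bibitem{NV} T. Nepusz and T. Vicsek, Controlling edge dynamics in complex
networks, arXiv:1112.5945.

\bibitem{Tartar} L. Tartar, \emph{An Introduction to Sobolev Spaces and
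Interpolation Spaces}, Springer, 2007.

\end{thebibliography}
\end{document}
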